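\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,thm-restate,tikz}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{problem}{Problem}
\tikzset{port/.style={draw,rectangle,fill,inner sep=2.5pt},
         nonport/.style={draw,circle,inner sep=2pt}}

\title{EFX Orientations of Bipartite Multigraphs:\\
A Dichotomy for Additive Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the existence of EFX orientations of bipartite multigraphs
depends on the values that additive agents assign to their incident edges. For
symmetric instances with two weights $\alpha>\beta$ and multiplicity $q\ge2$,
Hsu proved NP-completeness under the condition $\alpha>q\beta$ and asked what
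happens when $\alpha\le q\beta$. We prove that a bipartite instance of this
kind always has an EFX orientation if $\alpha\le2\beta$ or $\beta=0$, and that
the problem is NP-complete for all other weights. Without bipartiteness, it is
NP-complete for every $\alpha>\beta\ge0$, even on simple planar graphs of
maximum degree three. More generally, fix $q\ge2$ and a finite set $W$ of
non-negative rational values. On bipartite multigraphs that need not be
symmetric, an EFX orientation always exists if $W\subseteq\{0,c,2c\}$ for some
$c$, and the problem is NP-complete otherwise. Symmetry adds exactly the sets
$\{\beta,\alpha\}$ with $\beta<\alpha<2\beta$ to the positive side. Finally,
every bipartite multigraph with additive utilities has a $1/\sqrt2$-EFX
orientation, and this factor is optimal. All of our existence proofs give
polynomial-time algorithms.
\end{abstract}

\section{Introduction}\label{sec:intro}

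Fair division asks how resources should be shared among agents with different
preferences. When the resources are indivisible goods, some envy may be
unavoidable. A standard compromise is \emph{envy-freeness up to any good} (EFX)
\citep{caragiannis,gourves}, which tolerates envy toward a bundle only if it
disappears whichever good is taken out of that bundle.

\citet{christodoulou} proposed studying EFX on graphs. The agents are the
vertices, the goods are the edges, and an edge is worthless to everyone except
its endpoints. An allocation that hands each edge to one of its endpoints is an
\emph{orientation}. They showed that an EFX orientation need not exist and that
deciding its existence is NP-complete. For simple graphs, bipartiteness removes
the difficulty: \citet{zengmehta} proved that every simple bipartite graph has
an EFX orientation.

Parallel edges bring the difficulty back \citep{afshinmehr,hsu}. \citet{hsu}
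considered \emph{bi-valued symmetric} multigraphs, in which each edge is either
\emph{heavy}, worth $\alpha$ to both endpoints, or \emph{light}, worth
$\beta<\alpha$ to both. His main theorem states that, for every multiplicity
$q\ge2$, the problem is NP-complete even when the multigraph is bipartite,
$\alpha>q\beta$, and the heavy edges of every heavy component induce a
\emph{non-trivial odd multitree} (NTOM). He also proved that an EFX orientation
exists when no heavy component has this form. He left open whether the
instances with $\alpha\le q\beta$ can be decided in polynomial time
\citep[Problem~1]{hsu}.

\subsection{Our Contribution}

We replace the sufficient condition $\alpha>q\beta$ by an exact one, and then
remove the assumptions of two values and of symmetry. Throughout, utilities are
additive, values are non-negative rationals, and bipartite multigraphs have no
self-loops. Our first theorem settles the setting of Hsu's main theorem.

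\begin{restatable}{theorem}{thmBivalued}\label{thm:bivalued}
Fix weights $\alpha>\beta\ge0$.
\begin{enumerate}
\item If $\alpha\le2\beta$ or $\beta=0$, then every bipartite symmetric
multigraph with these weights has an EFX orientation, and one can be computed
in polynomial time.
\item If $\alpha>2\beta>0$, then for every fixed $q\ge2$ it is NP-complete to
decide whether a bipartite symmetric multigraph with these weights and
multiplicity $q$ has an EFX orientation. This holds even if the multigraph is
planar, every vertex has at most three neighbours, and the heavy edges of every
heavy component induce an NTOM.
\end{enumerate}
\end{restatable}

The main new content is part (1), which places no restriction on the
multiplicity or on the number of NTOMs. It also shows that, for fixed weights,
the condition $\alpha>q\beta$ gives hardness on bipartite multigraphs only when
$\beta>0$. Without the restrictions on planarity and neighbours, the case $q=2$
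of part (2) is due to Hsu, and larger $q$ follows from it by padding.

Hsu's question is not restricted to bipartite multigraphs. Without
bipartiteness, the answer is negative (unless $\mathrm P=\mathrm{NP}$) however
close the weights are.

\begin{restatable}{theorem}{thmGeneral}\label{thm:general}
For all fixed $\alpha>\beta\ge0$ and $q\ge1$, it is NP-complete to decide
whether a symmetric multigraph with these weights and multiplicity $q$ has an
EFX orientation. This holds even if the multigraph is loopless and planar,
every vertex has at most three neighbours, and the heavy edges of every heavy
component induce an NTOM.
\end{restatable}

Our main result extends the classification to any finite set $W$ of values.
Call an instance \emph{$W$-valued} if the value of every edge to each of its
endpoints lies in $W$.

\begin{restatable}{theorem}{thmMain}\label{thm:main}
Fix $q\ge2$ and a non-empty finite set $W$ of non-negative rationals. Consider
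bipartite $W$-valued instances of multiplicity $q$.
\begin{enumerate}
\item If $W\subseteq\{0,c,2c\}$ for some $c>0$, then every instance has an EFX
orientation.
\item If $W=\{\beta,\alpha\}$ with $\beta<\alpha<2\beta$, then every symmetric
instance has an EFX orientation, but deciding existence is NP-complete when
symmetry is not required.
\item For every other $W$, deciding existence is NP-complete even for symmetric
instances.
\end{enumerate}
The orientations in (1) and (2) can be computed in polynomial time. The
hardness in (2) and (3) holds for planar multigraphs in which every vertex has
at most three neighbours.
\end{restatable}

Thus Theorem~\ref{thm:bivalued}(1) is not explained by the weights merely being
close. Three distinct positive weights give a hard problem however close they
are. Without symmetry, the values $\{1,r\}$ give a hard problem for every $r>1$
except $r=2$.

The same methods determine how well EFX can be approximated on bipartite
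multigraphs when the values are unrestricted.

\begin{restatable}{theorem}{thmApprox}\label{thm:approx}
Every bipartite instance with additive utilities has a $1/\sqrt2$-EFX
orientation, and one can be computed in polynomial time. For every fixed
$\rho\in(1/\sqrt2,1]$, there are bipartite instances with no $\rho$-EFX
orientation, and it is NP-hard to distinguish them from bipartite instances
that have an EFX orientation. The negative statements hold for planar symmetric
instances of multiplicity $2$ with three fixed positive weights.
\end{restatable}

\subsection{Related Work}

Besides \citep{hsu}, the closest work on bipartite multigraphs is that of
\citet{afshinmehr}. They classify the existence of EFX orientations by
multiplicity and diameter, and prove NP-completeness on multitrees with
unbounded values. They also construct an orientation that is EFX for at least
half of the agents and $1/2$-EFX for the rest. Theorem~\ref{thm:approx} raises
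$1/2$ to the optimal factor, and its proof still gives exact EFX to all agents
on one side, which we may choose. Our existence proofs build on two earlier
ideas. \citet{zengmehta} let each vertex on one side take its favourite edge,
and \citet{afshinmehr} and \citet{bhaskar} apply cut-and-choose to sets of
parallel edges.

The closest result to Theorem~\ref{thm:general} is due to
\citet[Theorem~3]{blazej}. They prove NP-completeness for $\beta=0$ on planar
graphs whose heavy components are short paths and whose light edges form a
matching. Our basic construction has this shape too, and its analysis uses the
rooting of heavy trees from \citep{zengmehta}. The additional point is to keep
light edges from causing envy when $\beta$ is close to $\alpha$. The original
reduction of \citet{christodoulou} works for $\alpha>3\beta$, as noted in
\citep{hsu}. Hardness for the values $\{1,2\}$ is known for envy-free
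orientations \citep{li,kanellopoulos}, but the transfer to EFX in
\citep{kanellopoulos} introduces edges of weight zero.

Other work restricts the graph rather than the values. The problem stays hard
for small vertex covers and for multigraphs with few vertices
\citep{deligkas,kanellopoulos}, and \citet{zeng} characterizes the simple
graphs that have an EFX orientation under all monotone valuations. If edges may
be given to non-incident agents, then multigraphs with additive utilities have
$1/\sqrt2$-EFX allocations \citep{kaviani} and in fact EFX allocations
\citep{multigraphs}. These results do not provide orientations.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:hard} gives one
reduction that serves for all of our hardness results and derives
Theorem~\ref{thm:general}. Section~\ref{sec:exist} constructs the orientations
and completes the proofs of the other three theorems.
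Section~\ref{sec:discuss} discusses self-loops and states an open problem.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Multigraph Model}

An \emph{instance} is a multigraph $G=(V,E)$ together with an additive utility
function $u_i$ for each vertex $i$, such that $u_i(e)\ge0$ for all $e\in E$ and
$u_i(e)=0$ unless $i$ is an endpoint of $e$. Edges are listed individually in
the input. Multigraphs are loopless except in Section~\ref{sec:discuss}. We
write $E_{ij}$ for the set of edges joining $i$ and $j$, and $E_i$ for the set
of edges at $i$. The \emph{multiplicity} of $G$ is $\max_{i,j}|E_{ij}|$.

The instance is \emph{symmetric} if the two endpoints of each edge give it the
same value, called its \emph{weight}. When the weights are $\alpha>\beta$, a
\emph{heavy component} is a connected component of the multigraph left after
deleting the light edges. Its heavy edges induce an \emph{NTOM} if merging
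parallel heavy edges gives a tree on at least two vertices and every merged
class has odd size. The only NTOMs we construct are simple paths.

\subsection{Fair Allocations}

An \emph{orientation} $\pi$ partitions $E$ into bundles $\pi_i\subseteq E_i$.
We say that $i$ \emph{holds} the edges of $\pi_i$. Vertex $i$ \emph{envies} $j$
if $u_i(\pi_i)<u_i(\pi_j)$, and \emph{strongly envies} $j$ if
$u_i(\pi_i)<u_i(\pi_j\setminus\{e\})$ for some $e\in\pi_j$. For $0<\rho\le1$,
the orientation is \emph{$\rho$-EFX} if
\[
u_i(\pi_i)\ge\rho\,u_i(\pi_j\setminus\{e\})
\qquad\text{for all } i\ne j \text{ and all } e\in\pi_j .
\]
EFX means $1$-EFX. As in \citep{hsu}, the removed edge may be worthless to $i$.
The condition can be checked in polynomial time, so the existence problem for
EFX orientations is in NP. It holds automatically if $i$ and $j$ are not
adjacent, or if $j$ holds at most one edge.

We use the following form of cut-and-choose.

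\begin{lemma}[\citep{plaut}]\label{lem:cut}
Given a set of edges and an additive utility function $u$, one can find in
polynomial time a partition of the set into two possibly empty parts $P,Q$ such
that $u(Q)\ge u(P\setminus\{e\})$ for all $e\in P$ and
$u(P)\ge u(Q\setminus\{e\})$ for all $e\in Q$.
\end{lemma}
\begin{proof}
Take the edges in non-increasing order of value and add each to a part of
currently smallest value. The last edge added to a part is a least valuable
edge of that part. Without it, the part is worth no more than the other part.
\end{proof}

For $u=u_j$, we call this partition \emph{$j$'s cut}. Every instance with two
vertices has an EFX orientation, in which one vertex cuts and the other
chooses.

\subsection{Planar Satisfiability}

Call a CNF formula \emph{restricted} if its variable--clause incidence graph is
planar, each clause has two or three literals on distinct variables, and each
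variable occurs exactly twice positively and once negatively. Deciding whether
a restricted formula is satisfiable is NP-complete. Up to negating variables,
this is the variant of \textsc{Planar 3-SAT} \citep{lichtenstein} shown to be
NP-complete by \citet{dahlhaus}.

\section{Proof of NP-Completeness}\label{sec:hard}

Throughout this section, fix $\alpha>\beta\ge0$ and $\rho\in(0,1]$ with
$\beta<\rho\alpha$. Values $\rho<1$ are needed only for
Theorem~\ref{thm:approx}.

A \emph{gadget} is an instance in which some vertices are designated as
\emph{ports}. A \emph{network} is a disjoint union of gadgets together with a
perfect matching on their ports. The matching edges are called \emph{links}.
Each link joins two different gadgets and is worth $\beta$ to both endpoints.
In an orientation, a port is \emph{loaded} if it holds its link. Vertices that
are not ports are never loaded.

A set $S$ of ports of a gadget is \emph{realizable} if the edges of the gadget
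can be oriented so that the following hold when exactly the ports in $S$ are
loaded:
\begin{enumerate}
\item[(R1)] no vertex of the gadget strongly envies another vertex of the
gadget;
\item[(R2)] every port of the gadget has utility at least $\beta$.
\end{enumerate}

\begin{observation}\label{obs:glue}
If the links of a network can be oriented so that the loaded ports of every
gadget form a realizable set, then the network has an EFX orientation.
\end{observation}
\begin{proof}
Orient each gadget as in the definition. Pairs of vertices in the same gadget
are covered by (R1). Adjacent vertices in different gadgets are ports whose
only common edge is a link, so by (R2) neither envies the other.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=1.15cm,y=1cm]
\node[port,label=below:$v_1$] (v1) at (0,0) {};
\node[port,label=below:$v_2$] (v2) at (1.5,0) {};
\node[port,label=below:$v_3$] (v3) at (3,0) {};
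\draw[thick] (v1)--(v2)--(v3);
\node at (1.5,-1) {(a) Variable gadget};

\node[nonport,label=below:$w_0$] (w0) at (5.5,0) {};
\node[port,label=below:$w_1$] (w1) at (6.5,0) {};
\node[port,label=below:$w_2$] (w2) at (7.5,0) {};
\node[port,label=below:$w_3$] (w3) at (8.5,0) {};
\node[nonport,label=below:$w_4$] (w4) at (9.5,0) {};
\draw[thick] (w0)--(w1)--(w2)--(w3)--(w4);
\node at (7.5,-1) {(b) Clause gadget for $k=3$};

\node[port,label=below:$x$] (x) at (0,-2.3) {};
\node[nonport,label=below:$z$] (z) at (1.5,-2.3) {};
\node[port,label=below:$y$] (y) at (3,-2.3) {};
\draw[thick] (x) to[bend left=25] (z) (z) to[bend left=25] (y);
\draw[dashed] (x) to[bend right=25] (z) (z) to[bend right=25] (y);
\node at (1.5,-3.3) {(c) The gadget $C_1$};

\node[port,label=below:$x$] (xx) at (6,-2.3) {};
\node[nonport,label=below:$z$] (zz) at (7.5,-2.3) {};
\node[port,label=below:$y$] (yy) at (9,-2.3) {};
\draw[thick] (xx)--(zz);
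\draw[thick,dotted] (zz) to[bend left=25] (yy) (zz) to[bend right=25] (yy);
\node at (7.5,-3.3) {(d) The gadget $C_2(\gamma,\delta)$};
\end{tikzpicture}
\caption{Squares are ports. Solid edges have weight $\alpha$ and dashed edges
have weight $\beta$. A dotted edge is worth $\gamma$ to $z$ and $\delta$ to
$y$.}
\label{fig:gadgets}
\end{figure}

Our gadgets are shown in Figure~\ref{fig:gadgets}. The \emph{variable gadget}
is a path $v_1v_2v_3$ with \emph{positive} ports $v_1,v_3$ and \emph{negative}
port $v_2$. The \emph{clause gadget} for a clause with $k\in\{2,3\}$ literals
is a path $w_0w_1\cdots w_{k+1}$ with ports $w_1,\dots,w_k$. All edges of these
paths have weight $\alpha$.

\begin{lemma}\label{lem:paths}
The variable and clause gadgets have the following properties.
\begin{enumerate}
\item In a $\rho$-EFX orientation of a network, no variable gadget has both a
positive and a negative port loaded, and every clause gadget has an unloaded
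port.
\item The sets $\{v_1,v_3\}$ and $\{v_2\}$ are realizable in the variable
gadget. Every proper subset of the ports is realizable in a clause gadget.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) A path has more vertices than edges, so some vertex $r$ of the gadget holds
no edge of the path. Its utility is at most $\beta$. If a neighbour of $r$ on
the path were loaded, then its bundle without the link would be worth $\alpha$
to $r$. This is impossible because $\beta<\rho\alpha$. So no neighbour of $r$
on the path is loaded.

In a variable gadget with $v_2$ loaded, this forces $r=v_2$, and then $v_1$ and
$v_3$ are unloaded. In a clause gadget, every vertex has a port among its
neighbours on the path, so some port is unloaded.

(2) Let $S$ be the given set. It suffices to find a vertex $r$ that has no
neighbour in $S$ and that either belongs to $S$ or is not a port. Indeed,
orient the path away from $r$. Every other vertex has utility at least $\alpha$
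and envies nobody in the gadget. Each neighbour of $r$ on the path holds
exactly one edge. This gives (R1). Condition (R2) holds because $r$ is loaded
if it is a port.

In the variable gadget, take $r=v_1$ for $S=\{v_1,v_3\}$ and $r=v_2$ for
$S=\{v_2\}$. In a clause gadget, take $r=w_0$ if $w_1\notin S$, and otherwise
$r=w_{k+1}$ if $w_k\notin S$. The only remaining case is $k=3$ and
$S=\{w_1,w_3\}$, where we take $r=w_1$.
\end{proof}

To make a network bipartite, we need a gadget that passes on the direction of a
link while changing its parity. A \emph{$\rho$-connector} is a gadget of
multiplicity at most $2$, consisting of two non-adjacent ports $x,y$ and one
further vertex $z$, such that $\{x\}$ and $\{y\}$ are realizable and no
$\rho$-EFX orientation of a network loads both $x$ and $y$.

The gadget $C_1$ has one edge of weight $\alpha$ and one of weight $\beta$ in
each of $E_{xz}$ and $E_{yz}$. It is the middle part of the multigraph $H$ of
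\citet{hsu}, and the next lemma is essentially his.

\begin{lemma}\label{lem:C1}
If $\alpha>2\beta>0$, then $C_1$ is a $1$-connector.
\end{lemma}
\begin{proof}
Suppose that an EFX orientation loads both ports. Their links are worthless to
$z$, so $z$ envies neither port. Since $2\beta<\alpha$, it follows that $z$
holds a heavy edge, say the one in $E_{xz}$. Then $x$ has utility at most
$2\beta<\alpha$, so $z$ holds no other edge. Hence $y$ holds all of $E_{yz}$,
which is worth $\alpha+\beta>\alpha$ to $z$. So $z$ envies $y$, a
contradiction.

To realize $\{x\}$, give the heavy edge of $E_{xz}$ to $z$, the light edge of
$E_{xz}$ to $x$, and both edges of $E_{yz}$ to $y$. Vertex $z$ holds one edge
and has utility $\alpha$. It values the bundle of $x$ at $\beta$, and the
bundle of $y$ without either edge at no more than $\alpha$. Thus (R1) holds,
and (R2) is immediate. The set $\{y\}$ is symmetric.
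\end{proof}

Our second gadget handles values that are close together. In
$C_2(\gamma,\delta)$, the set $E_{xz}$ consists of one edge $f$ of weight
$\alpha$. The set $E_{yz}$ consists of two edges, each worth $\gamma$ to $z$
and $\delta$ to $y$.

\begin{lemma}\label{lem:C2}
If $\gamma<\rho\alpha$, $\alpha<2\rho\gamma$ and $\beta<\rho\delta$, then
$C_2(\gamma,\delta)$ is a $\rho$-connector.
\end{lemma}
\begin{proof}
Suppose that a $\rho$-EFX orientation loads both ports. Assume first that $z$
holds $f$. Then $x$ has utility $\beta<\rho\alpha$, so $z$ holds nothing else,
and $y$ holds all of $E_{yz}$. The bundle of $y$ without its link is worth
$2\gamma$ to $z$, whose utility is $\alpha<2\rho\gamma$. This is a
contradiction.

So $x$ holds both $f$ and its link. Then $z$ needs utility at least
$\rho\alpha>\gamma$, and therefore holds both edges of $E_{yz}$. After one of
them is removed, the bundle of $z$ is worth $\delta$ to $y$, whose utility is
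$\beta<\rho\delta$. This is again a contradiction.

To realize $\{x\}$, give $f$ to $z$ and both edges of $E_{yz}$ to $y$. To
realize $\{y\}$, give $f$ to $x$ and one edge of $E_{yz}$ to each of $y$ and
$z$. In both cases, $x$ and $z$ hold one edge each, $z$ has utility at least
$\gamma$, and the bundle of $y$ without any one edge is worth at most $\gamma$
to $z$. This gives (R1). The utility of $x$ is $\beta$ or $\alpha$, and that of
$y$ is at least $\delta>\beta$. This gives (R2).
\end{proof}

We now describe the reduction. Let $\varphi$ be a restricted formula and let
$q\ge1$. Take a variable gadget for each variable and a clause gadget for each
clause. To each occurrence of a literal, assign a port $p$ of the matching sign
in its variable gadget and a port $p'$ in its clause gadget, using every port
exactly once. To set the multiplicity, add a \emph{padding gadget}, which has
no ports and consists of two vertices joined by one edge of weight $\alpha$ and
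$q-1$ edges of weight $\beta$. We complete the network in one of two ways.
\begin{itemize}
\item In $G_\varphi$, the ports $p,p'$ of each occurrence are joined by a link.
\item The network $G_\varphi(C)$ is defined for $q\ge2$ and a $\rho$-connector
$C$. Properly $2$-colour each gadget introduced so far. If the ports $p,p'$ of
an occurrence have different colours, join them by a link. Otherwise, add a new
copy of $C$ and the links $px$ and $yp'$.
\end{itemize}

\begin{lemma}\label{lem:reduction}
Both networks can be built in polynomial time, are planar, have multiplicity
$q$, and give each vertex at most three neighbours. The network $G_\varphi(C)$
is bipartite. If $\varphi$ is satisfiable, then both have EFX orientations. If
$\varphi$ is unsatisfiable, then neither has a $\rho$-EFX orientation.
\end{lemma}
\begin{proof}
The claims on running time, multiplicity and neighbours follow from the
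construction. For planarity, start from a planar drawing of the incidence
graph and replace each vertex by its gadget. A gadget has at most three ports,
so it or its mirror image presents them in the required cyclic order. Inserting
a connector subdivides an edge and adds parallel edges, which preserves
planarity. For bipartiteness, in each connector give $z$ the colour of $p$ and
give $x,y$ the other colour.

Suppose that $\varphi$ has a satisfying assignment. Direct the one or two links
of each occurrence toward the variable gadget if the literal is true, and
toward the clause gadget if it is false. The loaded set of a variable gadget is
then $\{v_1,v_3\}$ or $\{v_2\}$. Each clause gadget has an unloaded port, and
each connector has exactly one loaded port. These sets are realizable by
Lemma~\ref{lem:paths}(2) and the definition of a connector. The padding gadget
has an EFX orientation because it has two vertices.
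Observation~\ref{obs:glue} now gives an EFX orientation of the network.

Conversely, take a $\rho$-EFX orientation of either network. Declare a variable
false if its negative port is loaded, and true otherwise. By
Lemma~\ref{lem:paths}(1), every loaded port of a variable gadget corresponds to
a true literal, and every clause has an occurrence whose port $p'$ is unloaded.
If $p'$ is linked directly to $p$, then $p$ is loaded. Otherwise, the port $y$
of the connector is loaded, so $x$ is unloaded, and again $p$ is loaded. Hence
every clause contains a true literal.
\end{proof}

\thmGeneral*
\begin{proof}
Apply Lemma~\ref{lem:reduction} to $G_\varphi$ with $\rho=1$. This network is
symmetric and loopless, and its weights are $\alpha$ and $\beta$. Its heavy
components correspond to its gadgets, and the heavy edges of each gadget form a
simple path with at least one edge.
\end{proof}

\section{EFX Orientations}\label{sec:exist}

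In this section, $G$ is bipartite with sides $A$ and $B$. Isolated vertices do
not affect any fairness condition, so we assume there are none. An orientation
is determined by choosing a set $\pi_a\subseteq E_a$ for each $a\in A$, with
every remaining edge going to its endpoint in $B$. The sets $E_a$ are pairwise
disjoint, so any combination of choices is an orientation.

Our plan is to give each $a\in A$ a set that is fair to $a$ and its neighbours
regardless of the other choices. We describe two ways to obtain such a set
(Lemma~\ref{lem:choices}). One of them always achieves the factor $1/\sqrt2$
(Lemma~\ref{lem:sqrt}). For the values $0,1,\alpha$ with $1<\alpha\le2$, one of
them achieves exact fairness unless the edges at $a$ form one of two explicit
patterns (Lemma~\ref{lem:exceptional}). In symmetric instances with two
positive weights, we then coordinate the choices of the vertices that have
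these patterns (Lemma~\ref{lem:switch}).

\subsection{Technical Lemmas}

A set $X\subseteq E_a$ is \emph{$\rho$-safe} for $a\in A$ if the following hold
at every neighbour $b$ of $a$:
\begin{enumerate}
\item[(S1)] $u_a(X)\ge\rho\,u_a(E_{ab}\setminus X)$;
\item[(S2)] $u_b(E_{ab}\setminus X)\ge u_b(X\setminus\{e\})$ for all $e\in X$.
\end{enumerate}

\begin{observation}\label{obs:safe}
Let $\pi$ be an orientation with $\pi_a=X$. If (S1) holds at $b$, then
$u_a(\pi_a)\ge\rho\,u_a(\pi_b)$. If (S2) holds at $b$, then $b$ does not
strongly envy $a$. In particular, if $\pi_a$ is $\rho$-safe for every $a\in A$,
then $\pi$ is $\rho$-EFX.
\end{observation}
\begin{proof}
The edges of $\pi_b$ incident to $a$ are exactly those of $E_{ab}\setminus X$.
So $u_a(\pi_b)=u_a(E_{ab}\setminus X)$ and
$u_b(\pi_b)\ge u_b(E_{ab}\setminus X)$.
\end{proof}

In the next three lemmas we fix $a\in A$. For a neighbour $b$, let
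$T_b=u_a(E_{ab})$, and let $M_b$ be the larger of the values that $a$ assigns
to the two parts of $b$'s cut of $E_{ab}$.

\begin{lemma}\label{lem:choices}
Suppose that for each neighbour $b$ of $a$ we are given a partition of $E_{ab}$
into two possibly empty parts, worth $s_b\le L_b$ to $a$. A $\rho$-safe set for
$a$ can be found in polynomial time if
\begin{enumerate}
\item $\sum_b s_b\ge\rho\max_b L_b$; or
\item some neighbour $b$ satisfies $M_b\ge\rho\,T_{b'}$ for all neighbours
$b'\ne b$.
\end{enumerate}
\end{lemma}
\begin{proof}
In case (1), let each neighbour $b$ take the part of the given partition that
it prefers, and let $X$ be the union of the remaining parts. Then
$u_a(X)\ge\sum_b s_b$ and $u_a(E_{ab}\setminus X)\le L_b$, which gives (S1).
Also $u_b(E_{ab}\setminus X)\ge u_b(E_{ab}\cap X)=u_b(X)$, which gives (S2).

In case (2), let $X$ be the part of $b$'s cut that $a$ prefers, so that
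$u_a(X)=M_b$. At $b$, condition (S1) holds by this choice, and (S2) holds by
Lemma~\ref{lem:cut}. At any other neighbour $b'$, condition (S1) is the
hypothesis, and (S2) holds because $u_{b'}(X)=0$.
\end{proof}

\begin{lemma}\label{lem:sqrt}
Every $a\in A$ has a $1/\sqrt2$-safe set, and one can be found in polynomial
time.
\end{lemma}
\begin{proof}
Let $\rho=1/\sqrt2$. Apply Lemma~\ref{lem:choices} with $b$'s cut as the
partition of $E_{ab}$, so that $L_b=M_b$. Its conditions can be tested exactly
by squaring. Suppose that condition (2) fails. Then $a$ has at least two
neighbours, which we number so that $T_1\ge T_2\ge\cdots$. The failure of (2)
gives
\[
L_1<\rho T_2 \qquad\text{and}\qquad L_i<\rho T_1\quad\text{for all } i\ge2 .
\]
In particular, $\max_iL_i<\rho T_1$. From $T_1\le2L_1<2\rho T_2$ and
$2\rho^2=1$ we also get $T_2>\rho T_1$. Therefore
\begin{align*}
s_1+s_2&>(T_1-\rho T_2)+(T_2-\rho T_1)=(1-\rho)(T_1+T_2)\\
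&>(1-\rho^2)T_1=\rho^2T_1>\rho\max_iL_i ,
\end{align*}
so condition (1) holds.
\end{proof}

We turn to exact EFX. Suppose that every edge at $a$ is worth $0$, $1$ or
$\alpha$ to $a$, where $1<\alpha\le2$. Call an edge \emph{positive} if its
value to $a$ is positive. We call $a$ \emph{exceptional} if $\alpha<2$ and $a$
has distinct neighbours $h(a)$ and $\ell(a)$ such that every other neighbour
shares at most one positive edge with $a$, and one of the following holds.
\begin{description}
\item[Type 1.] $E_{a\,h(a)}$ has exactly one positive edge, of value $\alpha$,
and $E_{a\,\ell(a)}$ has exactly two positive edges, both of value $1$.
\item[Type 2.] $E_{a\,h(a)}$ has exactly three positive edges, all of value
$\alpha$, and $E_{a\,\ell(a)}$ has exactly three positive edges, all of
value $1$.
\end{description}

\begin{lemma}\label{lem:exceptional}
Let $1<\alpha\le2$, and suppose that every edge at $a$ is worth $0$, $1$ or
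$\alpha$ to $a$. If $a$ is not exceptional, then it has a $1$-safe set, and one
can be found in polynomial time. The neighbours of $a$ may have arbitrary
additive utilities.
\end{lemma}
\begin{proof}
All values in this proof are values to $a$, and we omit edges of value zero
when describing a set. For each neighbour $b$, choose a partition of $E_{ab}$
into a \emph{small} part of value $s_b$ and a \emph{large} part of value
$L_b\ge s_b$, with $L_b-s_b$ as small as possible. This takes polynomial time,
since we only need to try all choices for the numbers of edges of values $1$
and $\alpha$ in the small part. Minimality gives $M_b\ge L_b$. It also gives
\begin{equation}\label{eq:move}
u_a(e)\ge L_b-s_b\quad\text{for every positive edge $e$ in the large part of }
E_{ab},
\end{equation}
because moving an edge with $0<u_a(e)<L_b-s_b$ to the small part would reduce
the difference between the parts.

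We assume that neither condition of Lemma~\ref{lem:choices} holds with
$\rho=1$, and show that $a$ is exceptional. Number the neighbours so that
$(L_1,s_1)$ is lexicographically largest. Condition (2) fails for neighbour
$1$, so some other neighbour, which we number $2$, has $T_2>M_1\ge L_1$.
Together with the failure of condition (1), this gives
\begin{equation}\label{eq:fail}
\sum_i s_i<L_1<s_2+L_2 .
\end{equation}

Since $L_2\le L_1$, we have $s_2>0$, and hence $s_2\ge1$. Thus
$L_1-s_1>\sum_{i\ge2}s_i\ge1$. By \eqref{eq:move}, the large part for neighbour
$1$ consists of $k\ge1$ edges of value $\alpha$, and
\begin{equation}\label{eq:gap}
1\le s_2\le\sum_{i\ge2}s_i<L_1-s_1\le\alpha .
\end{equation}
As $\alpha\le2$, a set of value less than $\alpha$ is empty or is a single edge
of value $1$. So \eqref{eq:gap} forces $s_2=1$ and $s_i=0$ for all $i\ge3$.
Each neighbour $i\ge3$ therefore shares at most one positive edge with $a$,
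since otherwise a more balanced partition would exist.

By \eqref{eq:move}, deleting any positive edge from the large part for
neighbour $2$ leaves value at most $s_2=1$. That part is therefore a single
edge or two edges of value $1$. In particular $L_2\le2$, and \eqref{eq:fail}
gives $k\alpha=L_1<3$. So $k\in\{1,2\}$.

Suppose $k=1$. Then $s_1<\alpha-1\le1$ by \eqref{eq:gap}, so $s_1=0$. Since
$s_2>s_1$, the lexicographic choice of neighbour $1$ implies $L_2<L_1=\alpha$.
Hence $L_2=1$, and \eqref{eq:fail} gives $\alpha<2$. So $a$ is exceptional of
type 1, with neighbours $1$ and $2$ as $h(a)$ and $\ell(a)$.

Suppose $k=2$. Then \eqref{eq:fail} gives $L_2>2\alpha-1>\alpha$. So the large
part for neighbour $2$ consists of two edges of value $1$, and $\alpha<3/2$.
By \eqref{eq:gap}, we have $\alpha\le s_1<2\alpha-1<2$, so the small part for
neighbour $1$ is a single edge of value $\alpha$. So $a$ is exceptional of
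type 2.
\end{proof}

When $\alpha=2$, no vertex is exceptional. When $\alpha<2$, exceptional
vertices can cause hardness: the vertex $z$ of $C_2(1,\alpha)$ has type 1. The
next lemma shows that they are harmless in symmetric instances without edges of
weight zero.

\begin{lemma}\label{lem:switch}
If $\beta<\alpha<2\beta$, then every bipartite symmetric multigraph with
weights in $\{\beta,\alpha\}$ has an EFX orientation, and one can be found in
polynomial time.
\end{lemma}
\begin{proof}
Scale the weights so that $\beta=1$, and read (S1) with $\rho=1$. Every edge is
positive for both endpoints. Give each non-exceptional vertex of $A$ a $1$-safe
set using Lemma~\ref{lem:exceptional}. Each exceptional vertex $a\in A$ will
receive one of two sets $X_a$ and $Y_a$, defined as follows, where we
abbreviate $h=h(a)$ and $\ell=\ell(a)$.
\begin{center}
\begin{tabular}{lll}
\toprule
 & $X_a$ & $Y_a$\\
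\midrule
Type 1 & both edges of $E_{a\ell}$ & the edge of $E_{ah}$\\
Type 2 & two edges of $E_{a\ell}$ and one edge of $E_{ah}$
       & two edges of $E_{ah}$\\
\bottomrule
\end{tabular}
\end{center}

We first check that both sets satisfy (S1) and (S2) at every neighbour other
than $\ell$. A neighbour $b\notin\{h,\ell\}$ shares one edge with $a$. Both
sets are worth at least $\alpha$ to $a$ and nothing to $b$, so both conditions
hold at $b$. At $h$ there are four cases.
\begin{itemize}
\item In type 1, $X_a$ leaves value $\alpha$ to $h$. It is worth $2>\alpha$ to
$a$ and nothing to $h$.
\item In type 1, $Y_a$ leaves nothing to $h$ and is a single edge.
\item In type 2, $X_a$ leaves value $2\alpha$ to $h$. It is worth
$2+\alpha>2\alpha$ to $a$ and $\alpha$ to $h$.
\item In type 2, $Y_a$ leaves value $\alpha$ to $h$. It is worth $2\alpha$ to
$a$, and it is worth $\alpha$ to $h$ once either edge is removed.
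\end{itemize}
By Observation~\ref{obs:safe}, strong envy can now occur only between an
exceptional vertex $a$ and $\ell=\ell(a)$. We claim that there is none in
either of the following situations:
\begin{enumerate}
\item[(P1)] $\pi_a=X_a$ and $\ell$ holds an edge outside $E_{a\ell}$;
\item[(P2)] $\pi_a=Y_a$ and $\pi_\ell=E_{a\ell}$.
\end{enumerate}
In (P1), vertex $a$ holds more than half of $E_{a\ell}$, so it does not envy
$\ell$. In type 1, $\ell$ has utility at least $1$ and values $X_a$ without
either edge at $1$. In type 2, $\ell$ has utility at least $2$ and values $X_a$
at $2$. In (P2), the set $Y_a$ is worthless to $\ell$. The bundle of $\ell$
without any one edge is worth $1<\alpha$ to $a$ in type 1, and $2<2\alpha$ in
type 2. This proves the claim.

It remains to reach (P1) or (P2) at all exceptional vertices at once. Start
with $\pi_a=X_a$ for every exceptional $a$. While some exceptional $a$ has
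$\pi_a=X_a$ and $\pi_{\ell(a)}\subseteq E_{a\,\ell(a)}$, choose one such vertex
and \emph{switch} it by setting $\pi_a=Y_a$. Each vertex is switched at most
once, so there are at most $|A|$ steps. At the end, every unswitched
exceptional vertex satisfies (P1).

A vertex $a$ satisfies (P2) immediately after it is switched. Suppose that it
still does so just before another vertex $a'$ is switched. The only bundles in
$B$ changed by this switch are those of $\ell(a')$ and $h(a')$. At that moment,
$\pi_{\ell(a)}=E_{a\,\ell(a)}$ is non-empty and contains no edge incident to
$a'$. In contrast, $\ell(a')$ holds only edges incident to $a'$, by the
switching rule. Also, $h(a')$ holds at least one edge incident to $a'$, by the
definition of $X_{a'}$. Hence $\ell(a)\notin\{\ell(a'),h(a')\}$, and $a$
continues to satisfy (P2). Every switched vertex therefore satisfies (P2) at
the end, and the final orientation is EFX.
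\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main}, \ref{thm:bivalued}
and~\ref{thm:approx}}

\thmMain*
\begin{proof}
(1) Scale the values so that $c=1$ and apply Lemma~\ref{lem:exceptional} with
$\alpha=2$. No vertex is exceptional, so every $a\in A$ has a $1$-safe set.
Observation~\ref{obs:safe} gives an EFX orientation.

(2) The symmetric case is Lemma~\ref{lem:switch}. For hardness, take
$\gamma=\beta$ and $\delta=\alpha$. Since $\beta<\alpha<2\beta$,
Lemma~\ref{lem:C2} shows that $C=C_2(\beta,\alpha)$ is a $1$-connector. The
network $G_\varphi(C)$ is $W$-valued, and Lemma~\ref{lem:reduction} applies.

(3) By Lemma~\ref{lem:reduction}, it suffices to choose $\alpha>\beta$ in $W$
and a symmetric $W$-valued $1$-connector. Since (1) does not apply, $W$ has at
least two positive elements. Let $\mu$ be the smallest of them and $\alpha$ the
largest.
\begin{itemize}
\item If $\alpha>2\mu$, take $\beta=\mu$ and use $C_1$.
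\item If $\alpha\le2\mu$ and some $\gamma\in W$ satisfies $\mu<\gamma<\alpha$,
take $\beta=\mu$ and use $C_2(\gamma,\gamma)$.
\item Otherwise, $\alpha\le2\mu$ and the only positive elements of $W$ are
$\mu$ and $\alpha$. Since (1) does not apply, $\alpha<2\mu$. Since (2) does not
apply, $0\in W$. Take $\beta=0$ and $\gamma=\mu$, and use $C_2(\gamma,\gamma)$.
\end{itemize}
The first case is covered by Lemma~\ref{lem:C1}. In the other two cases we have
$\beta<\gamma<\alpha<2\gamma$, so Lemma~\ref{lem:C2} applies with $\rho=1$.
\end{proof}

The existence proofs and their running times do not require $q$ to be fixed.
Moreover, the proof of (1) only needs each $a\in A$ to have its values in
$\{0,c_a,2c_a\}$ for some $c_a>0$ of its own. The additive utilities on $B$ may
be arbitrary.

\thmBivalued*
\begin{proof}
If $\beta=0$ or $\alpha=2\beta$, then the weights lie in a set $\{0,c,2c\}$,
and the proof of Theorem~\ref{thm:main}(1) applies at every multiplicity. If
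$\alpha<2\beta$, use Lemma~\ref{lem:switch}. This proves (1). For (2), apply
Lemmas~\ref{lem:C1} and~\ref{lem:reduction} to $G_\varphi(C_1)$. All links are
light, and the heavy edges of each gadget, including $C_1$, form a simple path
through all of its vertices. So they induce an NTOM.
\end{proof}

\thmApprox*
\begin{proof}
The first statement follows from Lemma~\ref{lem:sqrt} and
Observation~\ref{obs:safe}. Now let $1/\sqrt2<\rho\le1$. Then $1/\rho<2\rho$,
so there is a rational $\alpha$ with $1/\rho<\alpha<2\rho$. Set $\beta=1/2$ and
$\gamma=\delta=1$. We have $\beta<\gamma<\rho\alpha$, $\alpha<2\rho\gamma$ and
$\beta<\rho\delta$. By Lemma~\ref{lem:C2}, the gadget $C=C_2(1,1)$ is a
$\rho$-connector. Apply Lemma~\ref{lem:reduction} with $q=2$. The network
$G_\varphi(C)$ is planar, bipartite and symmetric, with weights in
$\{1/2,1,\alpha\}$. It has an EFX orientation if $\varphi$ is satisfiable, and
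no $\rho$-EFX orientation otherwise.
\end{proof}

\section{Discussion}\label{sec:discuss}

For bipartite multigraphs with additive utilities, fixed multiplicity $q\ge2$
and a fixed finite set of values, only two things can happen, with or without
symmetry. Either an EFX orientation always exists and can be found efficiently,
or deciding its existence is NP-complete. For two positive symmetric weights,
the boundary lies at $\alpha=2\beta$ and does not depend on $q$.

The model of \citep{hsu} allows self-loops, and
Theorem~\ref{thm:bivalued}(1) does not extend to multigraphs that are bipartite
apart from self-loops. To see this, take the clause gadget with $k=3$ and
replace the link at $w_2$ by a light self-loop, so that $w_2$ is always loaded.
The proof of Lemma~\ref{lem:paths} shows that $w_1$ and $w_3$ cannot both be
loaded in an EFX orientation, and that loading exactly one of them is
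realizable. These two ports have the same colour, so this gadget can replace
the connector in our reduction for any $\alpha>\beta\ge0$.

The instances that make Theorem~\ref{thm:approx} tight use three weights. This
leaves the following question for two weights.

\begin{problem}
Given $\alpha>2\beta>0$, what is the largest $\rho$ such that every bipartite
symmetric multigraph with weights $\alpha$ and $\beta$ has a $\rho$-EFX
orientation?
\end{problem}

\end{document}
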